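\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Wr}{Wr}

\title{Two-Sided Interpolatory Subspace Frameworks with a Random Left Vector: Spurious Eigenvalues and Conditions for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-sided interpolatory subspace frameworks, with one left and one right starting vector, for the eigenvalue of a large matrix pencil closest to a target. Their projected problems can have spurious eigenvalues. We show that a single Gaussian draw of the left vector controls these, with high probability, for all choices of interpolation points in a disk at once. For an arbitrary pencil, a regular projection of dimension $k$ has at most $M+O(\log k)$ eigenvalues in the disk, where $M$ counts the true eigenvalues in a larger disk. The implied constant depends on the two radii and, logarithmically, on the resolvent norm on the larger circle. In the second part we assume a well-conditioned eigenvector basis, polynomially separated eigenvalues whose distances to the target grow at least like $j^{1/\rho}$, and a right vector that excites all of them. Then fewer than $6\rho$ spurious eigenvalues occur once $k$ is large enough. Under the same assumptions we prove global convergence of the framework of Aziz, Mengi, and Voigt when its interpolation parameter satisfies $q\ge 3\rho$. With high probability it reaches the closest eigenvalue in a number of iterations polylogarithmic in the matrix size and the accuracy, provided this eigenvalue is strictly closest and the initial subspace has logarithmic dimension.
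\end{abstract}

\section{Introduction}
Many methods for large eigenvalue problems alternate between solving a projected problem and using one of its eigenvalues as the next shift \cite{Ruhe}. In the framework of Aziz, Mengi, and Voigt \cite{AMV}, the shift is the projected eigenvalue closest to a target. A left and a right subspace are then enlarged so that a transfer function and its first $2q-1$ derivatives are interpolated there. The convergence theorem of \cite{AMV} is local. It assumes that two consecutive iterates are already close to an eigenvalue, and that a projected matrix stays uniformly nonsingular. The authors report that in practice the closest eigenvalue is found almost every time, and leave this unproved.

The obstacle is that the projected eigenvalues are the poles of a multipoint Pad\'e approximant. Such approximants can have spurious poles, even at every order \cite{Lub03,Bus}; see also \cite{Lub18}. A spurious eigenvalue that is closer to the target than the wanted one is selected as the next shift, and this might happen at every iteration. Randomizing the left starting vector avoids exact breakdown of two-sided Krylov methods \cite{Jou}. But the shifts depend on that vector, so probabilistic estimates for fixed shifts do not apply.

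The setting of this work is a matrix pencil of size $N$, an arbitrary right starting vector, and a complex Gaussian left starting vector that is drawn once. Arithmetic is exact. We prove three results, each with high probability.
\begin{enumerate}
\item For \emph{every} pencil, and simultaneously for \emph{all} interpolation points in a disk, a regular projection of dimension $k$ has at most $M+O(\log k)$ eigenvalues in that disk (Theorem~\ref{thm:general}). Here $M$ counts the true eigenvalues in a larger disk, and the resolvent norm on the larger circle enters through its logarithm. The bound does not involve $N$.
\item Suppose the eigenvector basis is well conditioned, the eigenvalues are polynomially separated and recede at least like $j^{1/\rho}$, and the right vector excites them (Assumption~\ref{ass}). Then, beyond a threshold in $k$, the number of spurious eigenvalues is less than $6\rho$ (Theorem~\ref{thm:bounded}).
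\item Under the same assumption, and for $q\ge3\rho$, spurious eigenvalues cannot trap the method (Theorem~\ref{thm:global}). From any initial interpolation points in a disk, an iterate comes within $\varepsilon$ of an eigenvalue or leaves the disk after polylogarithmically many steps. If one eigenvalue is strictly closest to the target and the initial subspace has logarithmic dimension, that eigenvalue is found.
\end{enumerate}
The precise condition on $q$ is weaker than $q\ge 3\rho$. It admits $q=1,2,3$ for $\rho=\frac12,1,\frac32$, the exponents in Weyl's law for second-order elliptic operators in one, two, and three dimensions. We know of no earlier global convergence theorem for this two-sided framework.

Our results could be compared with those for orthogonal projections, where global convergence is known in eigenvalue optimization \cite{KMMM}, and where some Ritz value converges as the subspace approaches an eigenvector \cite{JZ}. Recent randomized extraction methods \cite{Shao,GPS} use a random test space or sketch. Here the test space is dictated by interpolation, and it depends adaptively on one random vector. The analysis in \cite{SN} concerns a different method, based on rational approximation of a sketched resolvent. The classical theorems of Nuttall and Pommerenke \cite{Nut,Pom} give convergence in measure or capacity, which allows spurious poles at every step.

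Several of our tools are borrowed. Bounding the probability of degeneracy by the volume of a tube goes back to work on condition numbers \cite{Dem,BP}. Describing shifts by their power sums is standard for integrable hierarchies \cite{Miwa}. Lemma~\ref{lem:capture} adapts the usual argument that poles attract Pad\'e poles, and the integral of a supremum of densities in Lemma~\ref{lem:envelope} is Shtarkov's \cite{Sht}.

\textbf{Outline.} Section~\ref{sec:method} describes the method in terms of Hankel matrices. Section~\ref{sec:general} counts the projected eigenvalues of a general pencil, and Section~\ref{sec:separated} sharpens the count under Assumption~\ref{ass}. Section~\ref{sec:global} uses the sharper count to prove global convergence.

\section{The Subspace Method}\label{sec:method}
Let $\mathcal A-\lambda\mathcal B$ be an $N\times N$ pencil, for instance a linearization of a polynomial or rational problem \cite{SB}. Let the target $\tau$ not be an eigenvalue. With $K:=(\mathcal A-\tau\mathcal B)^{-1}\mathcal B$ and $z:=\lambda-\tau$, the pencil is equivalent to
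\[
 T(z):=I-zK,
\]
and the target is $z=0$. From now on, an \emph{eigenvalue} is a point at which $T(\cdot)$ is singular. We reserve the variable $\kappa=1/z$ for functions of $K$.

Let $b$ be a fixed column vector. Its \emph{grade} is the dimension of the Krylov space that it generates under $K$. Let $c$ be a row vector with independent standard complex Gaussian entries. We write $\cP_k$ for the polynomials of degree at most $k$, and $\|\cdot\|$ for the 2-norm.

Take interpolation points $x_1,\dots,x_k$ that are not eigenvalues, repetitions allowed, with $k$ at most the grade of $b$. Put $\omega(\kappa):=\prod_i(1-x_i\kappa)$. The vectors $T(z)^{-1}b$ and $cT(z)^{-1}$ at these points, together with derivatives at repeated points, span
\[
 \{p(K)\omega(K)^{-1}b: p\in\cP_{k-1}\}\quad\text{and}\quad\{c\,\omega(K)^{-1}p(K): p\in\cP_{k-1}\}.
\]
Two-sided projection onto these spaces interpolates $cT(z)^{-1}b$ with doubled multiplicities wherever the projected pencil is invertible \cite{BG}. For a row vector $y$, define
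\[
 D_k(y):=\det\big[\,yK^{i+j}b\,\big]_{i,j=0}^{k-1}.
\]
This polynomial in $y$ is not identically zero. In the monomial bases, the determinant of the projected pencil is $D_k(c\,h(K)T(z))$ with $h=\omega^{-2}$. The projection is \emph{regular} if this polynomial in $z$ is nonzero, and then its zeros are the \emph{Ritz values}.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are an integer $q\geq1$ and $k_0\ge1$ initial interpolation points, chosen independently of $c$. For $\ell=0,1,2,\dots$:
\begin{enumerate}
\item Form the projection for the current $k_\ell=k_0+q\ell$ points.
\item Let $\lambda_{\ell+1}$ be a Ritz value of least modulus, or $\infty$ if there is none.
\item Append $q$ copies of $\lambda_{\ell+1}$ to the interpolation points.
\end{enumerate}

Each iteration needs one LU decomposition. For $\mathcal B=I$ and $b=Kb_0$, this is Algorithm~1 of \cite{AMV} applied to $1+c(\lambda I-\mathcal A-b_0c)^{-1}b_0$, whose zeros are eigenvalues of $\mathcal A$. Indeed, the rank-one term $b_0c$ changes neither subspace. The implementation in \cite{AMV} also starts from several points near the target.

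We need a slightly more general object. A \emph{weight of order $k$ and radius $r$} is the reciprocal $h$ of a product of at most $3k$ factors $1-x\kappa$, where $|x|\le r$ and $x$ is not an eigenvalue. For $1\le d\le k$, let $\cU_{k,d}(h)$ be the space of all polynomials $u(z)=z^{k+d-1}U(1/z)$ such that
\begin{equation}\label{eq:orth}
 U\in\cP_{k+d-1},\qquad c\,h(K)U(K)p(K)b=0\quad\text{for all }p\in\cP_{k-1}.
\end{equation}
A nonzero $u$ has zeros $z_1,\dots,z_\nu$, listed with multiplicity, if and only if
\begin{equation}\label{eq:factor}
 U=g\widetilde U,\qquad g(\kappa)=\prod_{a=1}^{\nu}(1-z_a\kappa),\qquad \widetilde U\in\cP_{k+d-1-\nu}.
\end{equation}
For a regular projection, the Ritz values are the zeros of a nonzero element of $\cU_{k,1}(\omega^{-2})$. To see this, put $m_j=c\,h(K)K^jb$ and border the $k\times(k+1)$ matrix $[m_{i+j}]$ by the row $(z^k,\dots,z,1)$. Column operations show that the determinant is $\det[m_{i+j}-zm_{i+j+1}]$. Expansion along the last row shows that it lies in $\cU_{k,1}(h)$.

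Without randomness the Ritz values are arbitrary. If $b$ has grade at least $2k$, a suitable $c$ gives $m_j=\sum_{a=1}^k z_a^{-j}$ for $j<2k$, and so makes any $k$ distinct nonzero numbers $z_a$ the Ritz values.

\section{Spurious Eigenvalues of General Pencils}\label{sec:general}
Many spurious Ritz values force a Hankel matrix to be degenerate in high codimension. The interpolation points, however many there are, act on this matrix through few effective parameters. We compare these two numbers.

\subsection{Degenerate Hankel Matrices}
For $1\le s\le k$, let $Z_{k,s}(b)$ be the set of row vectors $y$ for which some nonzero $P\in\cP_{k-s}$ satisfies $yP(K)K^jb=0$ for $0\le j<k$. Membership depends only on the restriction of $y$ to $\mathcal K:=\operatorname{span}\{K^jb: j<2k\}$.

\begin{lemma}\label{lem:variety}
Suppose $b$ has grade at least $k$. As a subset of the dual space of $\mathcal K$, the set $Z_{k,s}(b)$ is an algebraic cone of pure codimension $s$ and degree at most $k^s$.
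\end{lemma}
\begin{proof}
The set is the locus where a $k\times(k-s+1)$ matrix of linear forms has deficient rank. Hence each component has codimension at most $s$ \cite{Ful}.

For the opposite inequality let $m:=\dim\mathcal K\ge k$. If $m=2k$, each $P$ imposes $k$ independent conditions, and $P$ has $k-s$ parameters up to scaling. If $m<2k$, let $e$ be the degree of the greatest common divisor of $P$ and the minimal polynomial of $b$. Then $P$ imposes $\min(k,m-e)$ conditions, and the polynomials with this value of $e$ have at most $k-s-e$ parameters. In all cases the dimension is at most $m-s$.

The defining minors have degree at most $k$, so B\'ezout's inequality \cite{Ful} bounds the degree by $k^s$.
\end{proof}

We use the following theorem of Beltr\'an and Pardo \cite[Theorem 1]{BP}. Let $Z\subset\C P^n$ be a possibly singular variety of pure codimension $s$. Measure distance by the sine of the angle. Then a uniformly distributed point lies within distance $\epsilon$ of $Z$ with probability at most
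\begin{equation}\label{eq:tube}
 2\deg(Z)\,(en\epsilon/s)^{2s}.
\end{equation}

Given $R>0$, we equip power series $v(\kappa)=\sum_{j\ge0}v_j(R\kappa)^j$ with the norm $\|v\|_*:=\sup_j(1+j)^2|v_j|$. It is submultiplicative up to an absolute constant, so $\|e^v-1\|_*\le C\|v\|_*$ when $\|v\|_*\le1$. In this section $C$ denotes absolute constants.

\begin{lemma}\label{lem:cell}
Suppose $\|K^j\|\le\Gamma R^{-j}$ for all $j\ge0$, and $b$ has grade at least $k$. Let $\mathcal V$ be a set of series of finite norm with diameter at most $\delta\le1$. For $1\le s\le k$,
\[
 \Prob\big(c\,e^{v(K)}\in Z_{k,s}(b)\text{ for some }v\in\mathcal V\big)\le\big(C\,\Gamma k^{3/2}\delta\big)^{2s}.
\]
\end{lemma}
\begin{proof}
Fix $v_0\in\mathcal V$ and replace $b$ by $e^{v_0(K)}b$. This keeps the grade and lets us assume $\|v\|_*\le\delta$ on $\mathcal V$. Let $m=\dim\mathcal K$. If $s=m$, then $\mathcal K$ is invariant, the cone is $\{0\}$, and the probability is zero. So let $s<m$.

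Write $c=c_1+c_2$, where $c_1$ vanishes on $\mathcal K^\perp$ and $c_2$ vanishes on $\mathcal K$. For all $v\in\mathcal V$,
\[
 \big\|(c\,e^{v(K)}-c)|_{\mathcal K}\big\|\le C\delta\,(\Gamma\|c_1\|+Y),\qquad Y:=\sum_{j\ge0}\frac{\|c_2(RK)^j|_{\mathcal K}\|}{(1+j)^2}.
\]
The event therefore puts the direction of $c_1$ within distance $C\delta(\Gamma+Y/\|c_1\|)$ of the cone. This direction is uniform, and it is independent of $\|c_1\|$ and $Y$. By \eqref{eq:tube} and Lemma~\ref{lem:variety}, the probability is at most
\[
 2k^s(Ck\delta)^{2s}\;\E\,(\Gamma+Y/\|c_1\|)^{2s}.
\]
Each $c_2(RK)^j|_{\mathcal K}$ is Gaussian of dimension at most $2k$ with covariance at most $\Gamma^2I$. Minkowski's inequality gives $\E Y^{2s}\le(12\Gamma^2k)^s$. Moreover,
\[
 \E\|c_1\|^{-2s}=\frac1{(m-1)\cdots(m-s)}\le\Big(\frac{2e}{k}\Big)^s.
\]
Since $Y$ and $\|c_1\|$ are independent, the expectation is at most $(C\Gamma)^{2s}$.
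\end{proof}

\subsection{Counting the Ritz Values}
Let $\Pi$ be a spectral projector of $K$, and $\chi$ a polynomial of degree $M$, such that
\begin{equation}\label{eq:split}
 \chi(K)(I-\Pi)=0,\qquad \|K^j\Pi\|\le\Gamma R^{-j}\quad(j\ge0),
\end{equation}
where $\Gamma\ge1$. Suppose a nonzero $u\in\cU_{k,d}(h)$ has $\nu=M+d-1+s$ zeros with $s\ge1$. Then $s\le k-M$. Factor $U$ as in \eqref{eq:factor}, and take $p=\chi\kappa^j$ with $j<k-M$ in \eqref{eq:orth}. This gives
\begin{equation}\label{eq:key}
 c\,(hg)(K)\in Z_{k-M,s}\big(\chi(K)b\big).
\end{equation}
The vector $\chi(K)b$ lies in $\Ran\Pi$, and has grade at least $k-M$ if $b$ has grade at least $k$. The restriction of $c$ to $\Ran \Pi$ is standard Gaussian. So Lemma~\ref{lem:cell} applies on $\Ran\Pi$.

\begin{proposition}\label{prop:general}
Assume \eqref{eq:split}. Let $0<r<R$ and $0<\theta\le1$, and let $d\le k$ with $k$ at most the grade of $b$. Put
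\[
 \Lambda:=\frac{2k\Gamma}{\theta(1-r/R)}.
\]
With probability at least $1-\theta/(2k^2)$, the following holds for every weight $h$ of order $k$ and radius $r$. Each nonzero $u\in\cU_{k,d}(h)$ has at most $M+d-1+C\log\Lambda/\log(R/r)$ zeros in $|z|\le r$.
\end{proposition}
\begin{proof}
Let $x=r/R$. If the zeros used in \eqref{eq:key} lie in $|z|\le r$, then $hg$ is a product of at most $5k$ factors $(1-\zeta\kappa)^{\pm1}$ with $|\zeta|\le r$. Hence $hg=e^v$ with $v_0=0$ and
\[
 (1+j)^2|v_j|\le20kjx^j\le 40kx^{j/2}/(1-x).
\]
Let $\delta=\Lambda^{-C_1}$, with $C_1$ a large absolute constant. The right-hand side is at most $\delta/2$ for all $j>J$, where $J:=\lfloor C\log\Lambda/\log(1/x)\rfloor$. For $j\le J$, it is at most $20\Lambda$. So the possible series $v$ are covered by $(C\Lambda/\delta)^{2J}\le\delta^{-3J}$ sets of diameter $\delta$.

By Lemma~\ref{lem:cell}, each set contains a solution of \eqref{eq:key} with probability at most $(C\Lambda^{3/2}\delta)^{2s}\le\delta^{3s/2}$. For $s=2J+1$, the total probability is at most $\delta^{3/2}\le\theta/(2k^2)$. Outside this event, $u$ has at most $M+d-1+2J$ zeros in the disk.
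\end{proof}

\begin{theorem}[Number of Ritz values]\label{thm:general}
Let $K$ and $b$ be arbitrary, $0<r<R$, and $0<\theta\le 1$. Suppose $\|T(z)^{-1}\|\le\Gamma$ on $|z|=R$ with $\Gamma\ge1$, and let $M$ be the number of eigenvalues in $|z|<R$, with algebraic multiplicity. With probability at least $1-\theta$, the following holds for all $k$ up to the grade of $b$ and all $k$ interpolation points in $|z|\le r$. If the projection is regular, the number of its Ritz values in $|z|\le r$ is at most
\[
 M+\frac{C}{\log(R/r)}\,\log\frac{2k\Gamma}{\theta(1-r/R)},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\Pi$ be the spectral projector of $K$ for $|\kappa|<1/R$. Let $\chi=\prod(1-t\kappa)$, taken over the $M$ eigenvalues $t$. For $j\ge 0$, the coefficient of $z^j$ in the Laurent expansion of $T(z)^{-1}$ on $|z|=R$ is $K^j\Pi$. Cauchy's estimate thus gives \eqref{eq:split}. Apply Proposition~\ref{prop:general} with $d=1$ and sum over $k$.
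\end{proof}

The theorem holds for all interpolation points at once. It therefore covers every rule that selects them in the disk, including rules that depend on $c$ and rules that discard earlier points.

\section{Pencils with Separated Eigenvalues}\label{sec:separated}
To bound the number of spurious Ritz values by a constant, we let the radius $R$ grow with $k$. This requires the following assumption, in which $\rho>0$, $\Gamma\ge1$, and $0<\beta\le1$.

\begin{assumption}[Conditioning, growth, and separation]\label{ass}
The matrix $K$ has an eigenvector matrix with condition number at most $\Gamma$. The distinct finite eigenvalues $t_1,\dots,t_{N_f}$ of $T(\cdot)$, ordered by increasing modulus, satisfy
\[
 |t_i|\ge i^{1/\rho}/\Gamma,\qquad |t_i-t_j|\ge(\Gamma j)^{-\Gamma}\quad(i<j).
\]
Their spectral projectors satisfy $\|\Pi_ib\|\ge\beta\|b\|>0$.
\end{assumption}

Multiple and infinite eigenvalues are allowed if they are semisimple. An independent Gaussian $b$ satisfies the last condition with $\beta=\theta/(2N)$, with probability at least $1-\theta$. The grade of $b$ is at least $N_f$, and we normalize $\|b\|=1$.

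Let $s=s(\rho)$ be the least positive integer such that
\begin{equation}\label{eq:s}
 s\Big(\frac{s+1}{\rho}-5\Big)>1.
\end{equation}
Then $s(\rho)\le\max(1,6\rho)$, and $s(\frac12)=2$, $s(1)=5$, $s(\frac32)=7$. Fix $\alpha\in(0,\frac12)$ so small that \eqref{eq:s} remains true with $\rho/(1-2\alpha)$ in place of $\rho$, and put
\[
 R_k:=k^{(1-2\alpha)/\rho}.
\]
From here on, a constant $C$ may depend on $\rho$, $\Gamma$, $d$, and the radius $r$. It does not depend on $N$, $k$, $\beta$, $\theta$, or the interpolation points.

\subsection{Eigenvalues Attract Ritz Values}
\begin{lemma}\label{lem:capture}
Suppose Assumption~\ref{ass} holds, and let $0<\theta\le\frac12$. With probability at least $1-\theta$, the following is true for all $k\ge C\log(N/(\beta\theta))$, all weights $h$ of order $k$ and radius $r$, all nonzero $u\in\cU_{k,d}(h)$, and all $t_i$ with $|t_i|\le R_k$.
\begin{enumerate}
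\item[\bf(i)] The polynomial $u$ has a zero within $C|t_i|k^{-\alpha/(6\rho)}$ of $t_i$.
\item[\bf(ii)] If $u$ has at most $\nu$ zeros in $|z|\le2R_k$, then it has a zero within $2R_k/(e^{k/\nu}-1)$ of $t_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability at least $1-\theta$, we have $\|c\|^2\le2N/\theta$, and $|c\,\Pi_ib|^2\ge\beta^2\theta/(2N)$ for all $i$. Then $\Gamma\|c\|/|c\,\Pi_ib|\le L:=2\Gamma N/(\beta\theta)$, and $L\le e^k$ for the values of $k$ considered.

Let $R'=k^{(1-\alpha)/\rho}$, and let $M'\le Ck^{1-\alpha}$ be the number of $t_j$ in $|z|\le R'$. Write $\kappa_j=1/t_j$. In \eqref{eq:orth} take
\[
 p(\kappa)=\kappa^{k-M'}\prod_{j\le M',\ j\ne i}(\kappa-\kappa_j).
\]
This removes the contributions of all $t_j$ with $j\le M'$ and $j\neq i$, so
\[
 |(hUp)(\kappa_i)|\le L\max_{|\kappa|\le1/R'}|hUp|.
\]
For $|\kappa|\le1/R'$ we have $|h(\kappa)/h(\kappa_i)|\le C^k$ and
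\[
 \Big|\frac{p(\kappa)}{p(\kappa_i)}\Big|\le\Big(\frac{|t_i|}{R'}\Big)^{k-M'}\prod_{j\le M',\ j\ne i}\frac{2|t_i|}{|t_i-t_j|}\le k^{-\alpha(k-M')/\rho}\,k^{CM'}.
\]
By the maximum principle, $|U|$ is bounded there by its maximum on $|\kappa|=|\kappa_i|$. For large $k$ it follows that
\[
 |u(t_i)|\le k^{-\alpha k/(3\rho)}\max_{|z|=|t_i|}|u(z)|.
\]
We may assume $u(t_i)\ne0$. Factoring $u$ over its at most $2k$ zeros $z_a$ gives
\[
 \prod_a\Big(1+\frac{2|t_i|}{|t_i-z_a|}\Big)\ge k^{\alpha k/(3\rho)}.
\]
The largest factor is at least $k^{\alpha/(6\rho)}$, which proves (i). Each factor with $|z_a|>2R_k$ is at most $3$. So the other factors have product at least $e^k$ for large $k$, which proves (ii).
\end{proof}

\subsection{A Bounded Number of Spurious Ritz Values}
\begin{proposition}\label{prop:bounded}
Suppose Assumption~\ref{ass} holds. Fix $d\geq 1$ and $r>0$, and let $0<\theta\le\frac12$. With probability at least $1-\theta$, the following is true whenever
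\begin{equation}\label{eq:krange}
 \theta^{-C}+C\log(N/\beta)\le k\le N_f
\end{equation}
and $h$ is a weight of order $k$ and radius $r$. Every nonzero $u\in\cU_{k,d}(h)$ has a zero within $e^{-k^\alpha}$ of each $t_i$ with $|t_i|\le r+1$, and at most $d+s-2$ further zeros in $|z|\le r$.
\end{proposition}
\begin{proof}
We work on the event of Lemma~\ref{lem:capture}, with $\theta/2$ in place of $\theta$. Fix $k$ and write $R=R_k$. For any radius $\varrho$, condition \eqref{eq:split} holds with $R=\varrho$ if $\chi=\prod_{|t_i|\le\varrho}(1-t_i\kappa)$ and $\Pi$ is the projector for the remaining eigenvalues of $K$.

First apply Proposition~\ref{prop:general} with radii $2R$ and $4R$ and with $\theta=1$. Except with probability $1/(2k^2)$, every $u$ in question has at most $Ck^{1-2\alpha}$ zeros in $|z|\le2R$. By Lemma~\ref{lem:capture}(ii), it then has a zero $\tilde t_i$ within $\eta:=e^{-k^\alpha}$ of each $t_i$ with $|t_i|\le R$. These zeros are distinct by the separation assumption.

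At most $k$ eigenvalues lie in $|z|\le R$. So there is a radius $\widetilde R\in[R/2,R]$ such that no $|t_i|$ lies in $(\widetilde R-R/(4k),\widetilde R]$. Let $\chi$, $M$, and $\Pi$ belong to this radius, and define $\|\cdot\|_*$ with it.

Suppose $u$ has $d-1+s$ zeros $z_a$ in $|z|\le r$ besides $\tilde t_1,\dots,\tilde t_M$. Then \eqref{eq:key} holds with $g=\prod_i(1-\tilde t_i\kappa)\prod_a(1-z_a\kappa)$. Write $hg=\chi\,e^{v+w}$, where
\[
 e^{v}=h\prod_a(1-z_a\kappa),\qquad e^{w}=\prod_{i\le M}\frac{1-\tilde t_i\kappa}{1-t_i\kappa},\qquad v_0=w_0=0.
\]
On $\Ran\Pi$, condition \eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
 c\,e^{(v+w)(K)}\in Z_{k-M,s}\big(\chi(K)^2b\big).
\end{equation}
Since $\chi(K)$ is invertible on $\Ran\Pi$, the vector $\chi(K)^2b$ has grade at least $k-M$.

The choice of $\widetilde R$ gives $|w_j|\le k\eta\,(1-1/(5k))^{j-1}$, so $\|w\|_*\le Ck^3\eta$. Also $|v_j|\le5k(r/\widetilde R)^j/j$. Take $\delta=CkR^{-s-1}$, which is less than $1$ for large $k$. Then $w$, and the coefficients of $v$ with $j>s$, contribute at most $\delta/4$ to the norm. Hence the possible series $v+w$ are covered by
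\[
 \prod_{j=1}^s\big(CR^{s+1-j}\big)^2\le CR^{s(s+1)}
\]
sets of diameter $\delta$. By Lemma~\ref{lem:cell}, the probability that \eqref{eq:key2} has a solution is at most
\[
 CR^{s(s+1)}\big(k^{5/2}R^{-s-1}\big)^{2s}=C\,k^{5s}R^{-s(s+1)}.
\]
By the choice of $\alpha$, this is a power of $k$ with exponent less than $-1$. The sum of all failure probabilities over the range \eqref{eq:krange} is therefore at most $\theta/2$. Finally, the zeros $\tilde t_i$ with $|t_i|>r+1$ lie outside $|z|\le r$, so they do not affect the count.
\end{proof}

The case $d=1$ is the second main result.

\begin{theorem}[Bounded number of spurious Ritz values]\label{thm:bounded}
Suppose Assumption~\ref{ass} holds, and let $r>0$ and $0<\theta\le\frac12$. With probability at least $1-\theta$, the following is true for all $k$ in the range \eqref{eq:krange} and all $k$ interpolation points in $|z|\le r$. If the projection is regular, it has a Ritz value within $e^{-k^\alpha}$ of each eigenvalue in $|z|\le r+1$, and at most $s(\rho)-1<6\rho$ further Ritz values in $|z|\le r$.
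\end{theorem}

In particular, let $|t_1|+2e^{-k^\alpha}<\min(r,|t_2|)$. Then one of the $s(\rho)$ Ritz values closest to the target approximates $t_1$, whatever the value of $q$. Algorithm~1 looks only at the closest Ritz value, so it needs a further argument.

\section{Global Convergence}\label{sec:global}
Throughout this section $d:=2q+1$. Let $h_\ell=\omega^{-2}$ be the weight at iteration $\ell$, and put $c_\ell:=c\,h_\ell(K)$. Then
\begin{equation}\label{eq:step}
 D_{k_\ell}\big(c_\ell T(\lambda_{\ell+1})\big)=0,\qquad c_{\ell+1}=c_\ell\,T(\lambda_{\ell+1})^{-2q}.
\end{equation}
We follow the probability density of $c_\ell$. Up to a linear change of variables, one step divides it by $d^2$ and adds up the contributions of all preimages. Only $d(s-1)$ preimages can come from spurious Ritz values, so the probability of selecting these forever decays geometrically.

\subsection{Evolution of the Density}
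\begin{lemma}\label{lem:transfer}
Let $k$ be at most the grade of $b$, and let $G\ge0$ be a Borel function. With sums taken over distinct $z$ that are not eigenvalues,
\[
 \int\sum_{z:\,D_k(yT(z))=0}G(y,z)\,dy=\frac1{d^2}\int\sum_{z:\,D_k(yT(z)^d)=0}G\big(yT(z)^{2q},z\big)\,|\det T(z)|^{4q}\,dy.
\]
\end{lemma}
\begin{proof}
Let $\Theta$ be the smooth part of the hypersurface $\{D_k=0\}$. For $j\geq 1$, consider the map $\Phi_j(a,z)=aT(z)^{-j}$, where $a\in\Theta$ and $z$ is not an eigenvalue. Its differential is
\[
 (\dot a,\dot z)\mapsto\big(\dot a+j\,\dot z\,aKT(z)^{-1}\big)T(z)^{-j}.
\]
So its complex Jacobian is $j\,J(a,z)\det T(z)^{-j}$, with $J$ independent of $j$. For $\Psi\ge0$, the area formula gives
\[
 \int\Psi\,|J|^2=\frac1{j^2}\int\sum_{z:\,yT(z)^j\in\Theta}\Psi\big(yT(z)^j,z\big)\,|\det T(z)|^{2j}\,dy.
\]
The singular part of the hypersurface has smaller dimension, so it affects only a null set of $y$. Take $\Psi(a,z)=G(aT(z)^{-1},z)\,|\det T(z)|^{-2}$ and compare $j=1$ with $j=d$.
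\end{proof}

For $0<\varepsilon\le\frac12$, define the compact set
\[
 \Omega:=\{z:\ |z|\le r,\ |z-t_i|\ge\varepsilon\text{ for all }i\}.
\]
Let $\varphi_n(y)$ be the supremum, over fixed $z_1,\dots,z_n\in\Omega$, of the density at $y$ of the Gaussian vector $c_0\prod_{j=1}^nT(z_j)^{-2q}$.

\begin{lemma}\label{lem:envelope}
Under Assumption~\ref{ass}, $\int\varphi_n\le\exp\big(C\log^2(Nn/\varepsilon)\big)$ for $n\ge1$.
\end{lemma}
\begin{proof}
The densities have the form $\pi^{-N}e^{-\|yX\|^2}|\det X|^2$, where $X=h_0(K)^{-1}Y$ and $Y=\prod_jT(z_j)^{2q}$. On a class of matrices $X=X_0e^{F}$ with $\|F\|\le\delta:=1/(4N)$, they are bounded by
\[
 \pi^{-N}\exp\big(-e^{-2\delta}\|yX_0\|^2\big)\,|\det X_0|^2e^{2N\delta}.
\]
This function has integral $e^{4N\delta}=e$. It remains to count classes, and for this it suffices to specify a logarithm of each eigenvalue of $Y$ to accuracy $\delta/\Gamma$.

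At most $C$ distinct eigenvalues of $Y$ come from points $|t_i|\le2r$. Their principal logarithms are bounded by $Cn\log(1/\varepsilon)$. All others have the logarithm $-2q\sum_{m\ge1}(\sum_jz_j^m)\kappa^m/m$ with $|\kappa|<1/(2r)$. The $m$th term is at most $2qn2^{-m}$, so only $C\log(Nn/\varepsilon)$ power sums matter. Rounding each of these numbers produces at most $\exp(C\log^2(Nn/\varepsilon))$ classes.
\end{proof}

\subsection{Counting Preimages}
Suppose $y=c\,h(K)$ and $D_k(y)\ne0$. Then $\cU_{k,d}(h)$ has dimension $d$. The equation $D_k(yT(z)^d)=0$ says that some nonzero $U$ in \eqref{eq:orth} is $(1-z\kappa)^d$ times an element of $\cP_{k-1}$. By \eqref{eq:factor}, some nonzero $u$ then vanishes to order $d$ at $z$. Writing $\Wr$ for the Wronskian of a basis, we obtain
\begin{equation}\label{eq:wronski}
 D_k\big(yT(z)^d\big)=0\quad\Longleftrightarrow\quad \Wr\big(\cU_{k,d}(h)\big)(z)=0.
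\end{equation}
Proposition~\ref{prop:bounded} counts the zeros of each element of this space. The next two lemmas turn that into a count for the Wronskian.

\begin{lemma}\label{lem:wronski}
Let $\cU$ be a $d$-dimensional space of holomorphic functions on $|z|<R$, with $R\geq 4$, in which each nonzero element has at most $\nu$ zeros.
\begin{enumerate}
\item[\bf(i)] After $\cU$ is divided by a suitable zero-free function, each $u\in\cU$ with unit mean square on $|z|=1$ satisfies $|u(z)|\le C_\nu\varrho^{3\nu}$ for $|z|\le\varrho/2$ and $2\le\varrho<R$.
\item[\bf(ii)] For each $r>0$ there is $R_0=R_0(d,\nu,r)$ such that, if $R\ge R_0$, then $\Wr(\cU)$ has at most $d(\nu-d+1)$ zeros in $|z|\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Divide so that $\cU$ contains a polynomial $p$ of degree at most $\nu$, with unit mean square on the unit circle. By Jensen's formula, the mean of $\log|\xi_1u+\xi_2p|$ on $|z|=\varrho$ exceeds its mean on $|z|=1$ by at most $\nu\log\varrho$. Average this over the unit vectors $(\xi_1,\xi_2)\in\C^2$. It follows that the subharmonic function $\psi=\frac12\log(|u|^2+|p|^2)$ has mean at most $\nu\log\varrho+\frac12\log2$ on $|z|=\varrho$.

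We have $\psi\ge\log|p|$. Factoring $p$ shows that the negative part of $\log|p|$ has mean at most $C_\nu$ on this circle. So the positive part of $\psi$ has mean at most $\nu\log\varrho+C_\nu$. The Poisson kernel is at most $3$ for $|z|\le\varrho/2$, which gives (i).

(ii) Suppose there are counterexamples with $R\to\infty$. Normalize them as in (i), and choose bases that are orthonormal on the unit circle. A subsequence converges locally uniformly to $d$ orthonormal entire functions of polynomial growth, that is, to polynomials. By Hurwitz's theorem, their degrees are at most $\nu$. Their Wronskian is therefore a nonzero polynomial of degree at most $d(\nu-d+1)$. A second application of Hurwitz's theorem gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
There are constants $R_1>r$ and $\varepsilon_0>0$ with the following property. Suppose Assumption~\ref{ass} holds, $\varepsilon\le\varepsilon_0$, and $\eta\le\varepsilon^{ds+1}$. Let $\cU$ be a $d$-dimensional space of polynomials. Assume each nonzero element has a zero within $\eta$ of every $t_i$ with $|t_i|\le R_1+1$, and at most $d+s-2$ further zeros in $|z|\le R_1$. Then $\Wr(\cU)$ has at most $d(s-1)$ zeros in $\Omega$.
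\end{lemma}
\begin{proof}
Let $\nu=d+s-2$ and $R_1=2R_0(d,\nu,r+1)+2r+8$. Suppose there is a sequence of counterexamples with $\varepsilon\to0$. We suppress its index.

The eigenvalues in $|z|\le R_1+1$ are bounded in number and uniformly separated. Along a subsequence their number is constant and they converge to distinct limits. Let $\pi(z)=\prod(z-t_i)$, taken over those whose limits lie in $|z|<R_1/2$, and let $\pi_\infty$ be its limit. By Lemma~\ref{lem:wronski}(i), after normalization and passage to a further subsequence, orthonormal bases $u_1,\dots,u_d$ converge locally uniformly in $|z|<R_1/2$. Their limits span a $d$-dimensional space $\cU_\infty$.

Every nonzero element of $\cU_\infty$ is divisible by $\pi_\infty$, and the quotient has at most $\nu$ zeros by Hurwitz's theorem. By Lemma~\ref{lem:wronski}(ii), $W_\infty:=\Wr(\cU_\infty/\pi_\infty)$ has at most $d(s-1)$ zeros in $|z|\le r+1$.

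At the zeros of $\pi$ we have $u_j=O(\eta)$. Subtracting a Lagrange interpolant gives $u_j=\pi\hat u_j+O(\eta)$, with $\hat u_j$ holomorphic. Hence, on $|z|\le r+1$,
\[
 \Wr(u_1,\dots,u_d)=\pi^dW+O(\eta),\qquad W:=\Wr(\hat u_1,\dots,\hat u_d)\to W_\infty.
\]
Choose $r'\in(r,r+1)$ such that $\pi_\infty W_\infty$ has no zero on $|z|=r'$. Eventually $W$ has at most $d(s-1)$ zeros $\zeta_j$ in $|z|\le r'$, and $|W(z)|\ge C^{-1}\prod_j|z-\zeta_j|$ there.

Around each $t_i$ in this disk remove a small disk of radius in $[\varepsilon/2,\varepsilon)$, chosen so that its boundary stays $\varepsilon/C$ away from all $\zeta_j$. The remaining domain contains $\Omega$. On its boundary, $|\pi^dW|\ge C^{-1}\varepsilon^{ds}$, which eventually exceeds the error $O(\eta)$. By Rouch\'e's theorem, the Wronskian has at most $d(s-1)$ zeros in the domain. This is a contradiction.
\end{proof}

\subsection{Convergence Properties}
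We can now prove the main result.

\begin{theorem}[Global convergence]\label{thm:global}
Suppose Assumption~\ref{ass} holds and $2q+1\ge s(\rho)$, which is the case if $q\ge3\rho$. Let the initial interpolation points lie in $|z|\le r$, and let $0<\varepsilon,\theta\le\frac12$. There is a constant $C=C(\rho,\Gamma,q,r)$ such that, with
\[
 n:=\Big\lceil\Big(\frac1\theta\,\log\frac{N}{\beta\varepsilon}\Big)^{C}\Big\rceil
\]
and provided $k_0+qn\le N_f$, the following assertions about Algorithm~1 hold with probability at least $1-\theta$.
\begin{enumerate}
\item[\bf(i)] Some iterate $\lambda_\ell$ with $\ell\le n$ is within $\varepsilon$ of an eigenvalue or has $|\lambda_\ell|>r$. All projections up to that point are regular.
\item[\bf(ii)] Suppose in addition that $|t_1|+\gamma\le r$ for some $\gamma>0$, and that $k_0\ge C'\log(N/(\beta\theta))$, where $C'$ depends also on $\gamma$. Then all iterates up to that point satisfy $|\lambda_\ell|\le|t_1|+\gamma$. In particular, if $|t_2|>|t_1|+\gamma+\varepsilon$, then
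\[
 |\lambda_\ell-t_1|<\varepsilon\quad\text{for some }\ell\le n.
\]
\end{enumerate}
\end{theorem}

The initial points in (ii) may all equal the target, in which case they need one LU decomposition. The condition $k_0+qn\le N_f$ only ensures that the subspaces are not exhausted first.

\begin{proof}
We may assume $\varepsilon\le\varepsilon_0$. Apply Proposition~\ref{prop:bounded} with $d=2q+1$, with the radius $R_1$ of Lemma~\ref{lem:count}, and with $\theta/4$. Choose
\[
 k_*=\big\lceil\big(\theta^{-1}\log(N/(\beta\varepsilon))\big)^{C_2}\big\rceil
\]
with $C_2\geq 1$ so large that $k_*\ge d$, the lower bound in \eqref{eq:krange} holds from $k_*$ on, and $e^{-k_*^\alpha}\le\varepsilon^{ds+1}$. Let $\mathcal G$ be a compact set of vectors $c$, of probability at least $1-\theta/2$, on which the conclusion of the proposition holds.

Let $E_\ell$ be the event that $c\in\mathcal G$ and that $\lambda_1,\dots,\lambda_\ell$ are defined and lie in $\Omega$. On $E_\ell$, the vector $c_\ell$ belongs to the compact set
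\[
 S_\ell:=\Big\{c\,h_0(K)\prod_{j=1}^{\ell}T(z_j)^{-2q}:\ c\in\mathcal G,\ z_1,\dots,z_\ell\in\Omega\Big\}.
\]
We claim that the law of $c_\ell$, restricted to $E_\ell$, has a density
\begin{equation}\label{eq:claim}
 f_\ell\le a_0\cdots a_{\ell-1}\,\varphi_\ell\,\mathbf 1_{S_\ell},\qquad a_j:=\begin{cases}k_j,&k_j<k_*,\\ (s-1)/d,&k_j\ge k_*.\end{cases}
\end{equation}
This is clear for $\ell=0$. Assume it for some $\ell<n$. Then $D_{k_\ell}(c_\ell)\ne0$ almost surely on $E_\ell$, so the next projection is regular. By \eqref{eq:step} and Lemma~\ref{lem:transfer}, the next law has a density that satisfies
\[
 f_{\ell+1}(y)\le\frac1{d^2}\sum_{z\in\Omega:\ D_{k_\ell}(yT(z)^d)=0}f_\ell\big(yT(z)^{2q}\big)\,|\det T(z)|^{4q}.
\]
Each term is at most $a_0\cdots a_{\ell-1}\varphi_{\ell+1}(y)$, and it vanishes unless $y\in S_{\ell+1}$.

It remains to count the terms for $y\in S_{\ell+1}$. We may discard the null set where $D_{k_\ell}(y)=0$. Then $z\mapsto D_{k_\ell}(yT(z)^d)$ is a nonzero polynomial of degree at most $dk_\ell$, which suffices if $k_\ell<k_*$. Now let $k_\ell\ge k_*$. We have $y=c\,h(K)$ for some $c\in\mathcal G$ and some weight $h$ with $2k_\ell+2q\le3k_\ell$ factors. By \eqref{eq:wronski}, Proposition~\ref{prop:bounded}, and Lemma~\ref{lem:count}, there are at most $d(s-1)$ terms. This proves \eqref{eq:claim}.

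At most $k_*$ indices $j$ have $k_j<k_*$. Since $s\le d$, the other indices have $a_j\le1-1/d$. Integrating \eqref{eq:claim} and using Lemma~\ref{lem:envelope}, we obtain
\[
 \Prob(E_n)\le k_*^{\,k_*}\Big(1-\frac1d\Big)^{n-k_*}\exp\big(C\log^2(Nn/\varepsilon)\big).
\]
This is at most $\theta/4$ when $n$ is a sufficiently large constant power of $k_*$. So (i) fails with probability at most $3\theta/4$.

For (ii), apply Lemma~\ref{lem:capture}(i) with $d=1$ and $\theta/4$. If $C'$ is large enough, every regular projection with at least $k_0$ interpolation points in $|z|\le r$ has a Ritz value within $\gamma$ of $t_1$. Its Ritz value of least modulus therefore lies in $|z|\le|t_1|+\gamma\le r$. By induction no iterate leaves this disk, so the first alternative in (i) occurs. If $|t_2|>|t_1|+\gamma+\varepsilon$, the eigenvalue found can only be $t_1$.
\end{proof}

\section{Concluding Remarks}
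We have shown that one Gaussian left vector limits the spurious eigenvalues of two-sided interpolatory projections, uniformly over the interpolation points in a disk. Their number is at most logarithmic for every pencil, apart from a term that counts true eigenvalues in a larger disk. It is eventually bounded under Assumption~\ref{ass}. Under that assumption, and with enough derivatives, the framework converges globally without residual filters or further randomization. The derivatives play a global role here: each step dilutes the density by $(2q+1)^2$, while the number of spurious preimages grows only linearly in $q$.

Several questions remain open. We do not know whether the restriction on $q$ is necessary. The constants in Section~\ref{sec:global} come from compactness, so the iteration bound is not a practical estimate. Convergence is measured by the distance to an eigenvalue, and rounding errors are not treated. Finally, the proofs use a single pair of starting vectors and a linear pencil. Polynomial and rational problems are covered through a linearization, which must satisfy Assumption~\ref{ass} for the results of Sections~\ref{sec:separated} and~\ref{sec:global}. Block versions, and projections that keep a general nonlinear structure, are not covered.

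\end{document}
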